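# A Converse Separation Principle for Linear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the stability of local controllers in given interconnections, called *tests*, forces their stability in another interconnection. The separation principle and weak resilience are instances of this question. Plants are finite-dimensional, strictly proper, linear and time-invariant. Controllers are linear and of arbitrary finite order, and we assume that some controllers of the class considered pass the tests.

For finitely many tests and time-varying controllers, the implication holds exactly when the target is a cascade of irreducible pieces of the tests and of stable modes. For rational data, this is decidable in polynomial time. When the condition fails, second-order periodic controllers pass every test and do not stabilize the target. For a bounded infinite family of tests, passed uniformly, the pieces are replaced by a polynomial hull. For time-invariant controllers and finitely many tests that together involve every controller, the condition becomes one of divisibility of characteristic polynomials. In a power network model, it follows that no finite list of tested topologies certifies an untested connected one.

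## I. Introduction

Power grids and other large infrastructures are run by local controllers that are supplied, retuned and sometimes tampered with separately. These controllers cannot be examined in every situation that they will meet. They are examined on a few interconnections, such as isolated subsystems, reduced models or a list of contingencies, and are then trusted in others.

A few theorems justify such trust for all controllers at once. The classical one is the separation principle, by which a stable state feedback loop and a stable observer give a stable output feedback loop. Sadamoto et al. [1] called a network *weakly resilient* if all controllers that stabilize its isolated subsystems also stabilize the whole. For two controllable and observable subsystems with scalar signals, they showed that only cascades have this property. Ishizaki et al. [2] characterized the add-on controllers that preserve stability in every environment for which the original system is stable.

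Each of these results concerns one particular list of premises. They leave open which implications of this kind are true at all. In particular, they do not say whether richer tests, for example of all proper subnetworks, can remove the need for a cascade.

This paper answers the question for finite-dimensional, strictly proper, linear time-invariant (LTI) plants under linear dynamic controllers. The tests and the target are arbitrary, and may contain several copies of the same controller. Assuming that the tests can be passed, we prove the following.

1. For time-varying controllers, finitely many tests certify a target exactly when it is a cascade of irreducible pieces of the tests and of stable modes (Theorem 1). The reason is that second-order periodic controllers can give distinct controlled pieces any prescribed growth rates, independently of each other (Proposition 1).
2. For a bounded infinite family of tests, passed uniformly, the pieces are replaced by a polynomial hull of the family (Theorem 2). Thus the maximum principle is the only further mechanism.
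3. For LTI controllers, and finitely many tests that together involve every controller, every valid implication comes from a factorization of characteristic polynomials (Theorem 3). Counterexamples can reproduce the nominal test responses to any $\mathcal L_2$ accuracy (Proposition 2).

Several earlier ideas enter the proofs. Periodic feedback is known to remove some decentralized fixed modes [3], [4], and to stabilize finitely many plants simultaneously, both centrally [5] and in a decentralized way [6]. Those results concern stabilization, whereas here some plants must be stabilized and others destabilized. Our pulses are generalized hold functions [7], and our use of commutators to compute with few registers follows Ben-Or and Cleve [8]. Linear systems are treated as quiver representations in [9], [10]. The closest algebraic relative of Theorem 1 is the theorem of Klep and Volčič [11] on inclusions between the singular sets of linear matrix pencils.

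Section II defines certification and states its characterizations. Section III constructs controllers that pass the tests and fail elsewhere. Section IV treats a power network and rings of identical agents, and Section V concludes. The results of Section II are proved in the Appendix.

**Notation:** We write ${\rm dg}(\cdot)$ for a block-diagonal matrix, $\|\cdot\|$ for the Euclidean norm and its induced norm, $\rho(\cdot)$ for the spectral radius, and $\jmath=\sqrt{-1}$. The compact set $\overline{\mathbb C}_+$ is the closed right half-plane together with $\infty$. The proper stable real rational matrices form $\mathcal{RH}_\infty$. A polynomial is Hurwitz if it has no root with nonnegative real part.

## II. Certification of Networked Systems

### A. Definition of Certification

There are $N$ types of local controllers. The controller of type $i$ is

$$
\kappa_i:\quad \dot\xi=F_i(t)\xi+G_i(t)y,\qquad u=H_i(t)\xi+J_i(t)y, \tag{1}
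$$

where $y\in\mathbb R^{q_i}$, $u\in\mathbb R^{m_i}$ and $\xi\in\mathbb R^{k_i}$. The dimensions $q_i,m_i\ge1$ are fixed and the order $k_i$ is arbitrary. The coefficients are bounded and piecewise continuous on $[0,\infty)$. We write $\kappa=(\kappa_1,\dots,\kappa_N)$.

A *network* with $d_i\ge0$ copies of $\kappa_i$ is a system

$$
\Sigma:\quad \dot x=Ax+\sum_{i=1}^N\sum_{a=1}^{m_i}B_{ia}u_{ia},\qquad y_{ib}=C_{ib}x\quad(1\le b\le q_i). \tag{2}
$$

Here $x\in V_0=\mathbb R^n$ with $n\ge0$. The vectors $u_{ia},y_{ib}\in V_i=\mathbb R^{d_i}$ collect the $a$-th outputs and the $b$-th inputs of the copies of $\kappa_i$. We call $\Sigma$ *unrepeated* if all $d_i\le1$.

The state of the closed loop $(\Sigma,\kappa)$ consists of $x$ and the vectors $\xi_{ir}\in V_i$, which collect the $r$-th states of the copies of $\kappa_i$. Let $\Phi_\Sigma(t,\tau)$ be its transition matrix. The *growth rate* $\lambda(\Sigma,\kappa)$ is the infimum of the numbers $\mu$ for which $e^{-\mu(t-\tau)}\|\Phi_\Sigma(t,\tau)\|$ is bounded on $t\ge\tau\ge0$. We say that $\kappa$ *stabilizes* $\Sigma$ if $\lambda(\Sigma,\kappa)<0$.

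**Definition 1.** Let $\mathcal T$ be a nonempty family of networks, called tests. A tuple $\kappa$ *passes* $\mathcal T$ if there are $c,\mu>0$ such that

$$\|\Phi_\Theta(t,\tau)\|\le ce^{-\mu(t-\tau)}\qquad\text{for all }\Theta\in\mathcal T,\ t\ge\tau\ge0 .$$

The family is *feasible* if some $\kappa$ passes it. It *certifies* a network $\Sigma$ if every $\kappa$ that passes $\mathcal T$ stabilizes $\Sigma$.

Weak resilience is certification by the isolated subsystems. The separation principle is the case where the target is

$$\dot x=Ax+Bu_1,\quad \dot{\hat x}=A\hat x+Bu_1+u_2,\quad y_1=\hat x,\quad y_2=C(x-\hat x),$$

and the tests are the plant $(A,B,I)$ under $\kappa_1$ and the plant $(A,-I,C)$ under $\kappa_2$.

### B. Characterization for Finitely Many Tests

Two networks are *isomorphic* if they differ by changes of basis in $V_0,\dots,V_N$. Their closed loops are then similar, because the copies of a controller are identical and linear.

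Suppose that subspaces $W_i\subseteq V_i$ satisfy

$$AW_0\subseteq W_0,\qquad B_{ia}W_i\subseteq W_0,\qquad C_{ib}W_0\subseteq W_i$$

for all $i,a,b$. In adapted bases, all matrices in (2) are block upper triangular. Their diagonal blocks define two networks, and we call $\Sigma$ a *cascade* of these two.

A nonzero network that is not a cascade of two nonzero networks is an *atom*. Repeated splitting writes every network as a cascade of atoms. By the Jordan–Hölder theorem [12], these atoms are unique up to order and isomorphism, and we identify isomorphic atoms. The closed loop of a cascade is block triangular with bounded coefficients. Hence

$$
\lambda(\Sigma,\kappa)=\max\{\lambda(S,\kappa):S\text{ is an atom of }\Sigma\}. \tag{3}
$$

An atom is *fixed* if it contains no controller, and *active* otherwise. A fixed atom is a real mode or a pair of complex modes, and its growth rate does not depend on $\kappa$.

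**Theorem 1.** Let $\mathcal T$ be finite and feasible, and let $T>0$. For any network $\Sigma$, the following are equivalent.

- (a) $\mathcal T$ certifies $\Sigma$.
- (b) Every tuple of second-order $T$-periodic controllers that passes $\mathcal T$ stabilizes $\Sigma$.
- (c) Every atom of $\Sigma$ is an atom of some test or is a stable fixed atom.

For rational data, (c) can be decided in time polynomial in the dimensions and the bit length.

Thus a feedback structure that does not split can be certified only by a test that already contains it. If the target is an atom involving all $N$ types, then no finite feasible family of tests with fewer types each certifies it. Moreover, an unrepeated test has at most one atom involving type 1. Certifying $L$ distinct atoms that involve this type therefore takes at least $L$ unrepeated tests, however they are designed.

### C. Characterization for Infinitely Many Tests

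Infinite families describe parameter ranges and networks of all sizes. We call $\mathcal T$ *bounded* if the norms of the matrices in (2) are bounded over $\mathcal T$. The dimensions need not be bounded.

Consider the directed graph with vertices $0,\dots,N$, a loop $A$ at $0$, edges $B_{ia}$ from $i$ to $0$, and edges $C_{ib}$ from $0$ to $i$. Paths are written from right to left, and $e_i$ is the empty path at $i$. Let $\mathcal A$ be the algebra of finite real linear combinations of paths. The product of two paths is their concatenation, or zero if they do not meet. Let $\mathcal A_{ij}=e_i\mathcal Ae_j$ be the span of the paths from $j$ to $i$.

Substituting the matrices of $\Sigma$ into $f\in\mathcal A$ gives an operator $f(\Sigma)$ on $V_0\oplus\dots\oplus V_N$, where $e_i$ becomes the projection onto $V_i$. In this way, networks are the finite-dimensional $\mathcal A$-modules and atoms are the simple ones. Put $\|f\|_{\mathcal T}=\sup_{\Theta\in\mathcal T}\|f(\Theta)\|$.

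**Definition 2.** An atom $S$ lies in the *hull* of a bounded family $\mathcal T$ if there is a constant $c$ such that

$$
\|f(S)\|\le c\,\|f\|_{\mathcal T}\qquad\text{for all }f\in\mathcal A. \tag{4}
$$

This is a noncommutative form of the polynomially convex hull. It contains the atoms of every test.

**Theorem 2.** A bounded feasible family $\mathcal T$ certifies $\Sigma$ if and only if every atom of $\Sigma$ lies in the hull of $\mathcal T$ or is a stable fixed atom. If this condition fails, some periodic $\kappa$ passes $\mathcal T$ and does not stabilize $\Sigma$.

Section IV-B gives a hull with active atoms that occur in no test. For compact parameter ranges without repeated controllers, this cannot happen.

**Corollary 1.** Let $\mathcal T$ be a finite union of compact sets of unrepeated networks, each set having fixed dimensions. If $\mathcal T$ is feasible, it certifies $\Sigma$ if and only if condition (c) of Theorem 1 holds.

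### D. Characterization for Time-Invariant Controllers

We say that $\mathcal T$ *LTI-certifies* $\Sigma$ if every LTI tuple that passes $\mathcal T$ stabilizes $\Sigma$.

Let $P_i$ and $Q_i$ be matrices of indeterminates of sizes $m_i\times q_i$ and $q_i\times q_i$, and let $Z$ list all their entries. Let $B$ be the block row of the $B_{ia}$ and $C$ the block column of the $C_{ib}$, both in lexicographic order. Define

$$
\chi_\Sigma(s,Z)=\det\begin{bmatrix}sI-A&-B\,{\rm dg}(P_i\otimes I_{d_i})\\-C&{\rm dg}(Q_i\otimes I_{d_i})\end{bmatrix}\in\mathbb R[s,Z]. \tag{5}
$$

Suppose that each $\kappa_i$ is LTI with transfer matrix $P_i(s)Q_i(s)^{-1}$. Taking Schur complements shows that the characteristic polynomial of $(\Sigma,\kappa)$ is

$$
\chi_\Sigma(s,Z(s))\prod_{i=1}^N\left(\frac{\det(sI-F_i)}{\det Q_i(s)}\right)^{d_i}. \tag{6}
$$

**Theorem 3.** Let $\mathcal T$ be finite, let every type occur in some test, and let an LTI tuple $\kappa^\circ$ pass $\mathcal T$. Put $h=\prod_{\Theta\in\mathcal T}\chi_\Theta$. Then $\mathcal T$ LTI-certifies $\Sigma$ if and only if every irreducible factor of $\chi_\Sigma$ in $\mathbb R[s,Z]$ divides $h$ or is a Hurwitz polynomial in $s$ alone.

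Without repeated controllers, this is again a cascade condition. For an unrepeated active atom $S$, put

$$M_S(s)=C(sI-A)^{-1}B,\qquad \Delta_S=\det\big(I-M_S(s)\,{\rm dg}(K_i)\big),$$

where the $K_i$ are $m_i\times q_i$ matrices of indeterminates for the types present in $S$. Two such atoms are *twins* if they involve the same types and have the same $\Delta_S$.

**Corollary 2.** Under the assumptions of Theorem 3, let $\Sigma$ and all tests be unrepeated. Then $\mathcal T$ LTI-certifies $\Sigma$ if and only if $\kappa^\circ$ stabilizes $\Sigma$ and every active atom of $\Sigma$ is a twin of an atom of some test.

Twins need not be isomorphic. Take three scalar controllers of distinct types and the network $\dot x=(R-2I)x+u$, $y=x$, where $R$ is the $3\times3$ cyclic shift. This is an atom, and replacing $R$ by $R^{\sf T}$ gives a twin. The path $C_{21}AB_{11}$ vanishes on exactly one of them, so they are not isomorphic. Each of them LTI-certifies the other, but neither certifies the other.

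## III. Design of Controllers That Pass the Tests

### A. Periodic Controllers

We use the following form of the Jacobson density theorem [12, Ch. XVII].

**Lemma 1.** Let $S_1,\dots,S_L$ be pairwise nonisomorphic atoms. Let $D_l$ be the division algebra of operators on $S_l$ that commute with all $f(S_l)$. Then $f\mapsto(f(S_1),\dots,f(S_L))$ maps $\mathcal A$ onto $\prod_l{\rm End}_{D_l}(S_l)$.

In particular, the algebra $\mathcal A(S)=\{f(S):f\in\mathcal A\}$ of an atom is simple. Furthermore, if an atom $S$ is not an atom of $\Theta$, then some $g\in\mathcal A$ satisfies

$$
g(S)=I,\qquad g(\Theta)=0. \tag{7}
$$

Indeed, take an element that is $I$ on $S$ and $0$ on the atoms of $\Theta$, and raise it to a high power.

We now regard one period $[0,T]$ as a computation. Its *registers* are $\tilde x=e^{-At}x$, located at vertex $0$ and labeled $0$, and the vectors $\xi_{ir}$, located at vertex $i$. Let $\alpha\ne\beta$ be registers at vertices $i$ and $j$, and let $f\in\mathcal A_{ij}$. The operation $E_{\alpha\beta}(f)$ adds $f$ times register $\beta$ to register $\alpha$. A *scaling* multiplies one register $\xi_{ir}$ by a positive number. A *program* $\Pi$ is a finite product of such operations and scalings, and $\Pi(\Sigma)$ denotes its matrix on the closed-loop state space of $\Sigma$.

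The controllers have no links to each other. Nevertheless, they can execute any program by signaling through the plant.

**Lemma 2.** Let $\mathcal F$ be a bounded family of networks, let all $k_i\ge2$, and let $T>0$. For every program $\Pi$ and every $\varepsilon>0$, there is a $T$-periodic $\kappa$ of orders $k_i$ such that

$$\|\Phi_\Sigma(T,0)-{\rm dg}(e^{AT},I)\,\Pi(\Sigma)\|\le\varepsilon\qquad\text{for all }\Sigma\in\mathcal F .$$

If $\mathcal F$ is finite, this holds with $\varepsilon=0$.

*Proof.* Call the scalings *basic*, together with the operations

$$E_{\alpha\alpha'}(ce_i),\qquad E_{0\alpha}(cA^kB_{ia}),\qquad E_{\alpha0}(cC_{ib}A^k),$$

where $c\in\mathbb R$, $k\ge0$, and $\alpha\ne\alpha'$ are registers at a vertex $i\ge1$.

We first carry out a basic operation on any given interval $\mathbb I\subseteq[0,T]$ of positive length, with only one entry of the coefficients in (1) nonzero. An entry of $F_i$ gives a scaling or $E_{\alpha\alpha'}(ce_i)$ exactly. Setting the entry $(a,r)$ of $H_i$, or the entry $(r,b)$ of $G_i$, equal to a continuous function $\psi$ gives, respectively,

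$$\tilde x\leftarrow\tilde x+\Big(\int_{\mathbb I}\psi(t)e^{-At}dt\Big)B_{ia}\xi_{ir},\qquad
\xi_{ir}\leftarrow\xi_{ir}+C_{ib}\Big(\int_{\mathbb I}\psi(t)e^{At}dt\Big)\tilde x .$$

For either sign, the integrals form a subspace of the Banach space of bounded families of matrices indexed by $\mathcal F$. A continuous functional that vanishes on this subspace vanishes on $e^{\mp At}$ for $t\in\mathbb I$. By analyticity it does so for all $t$, and hence it vanishes on every $A^k$. By the Hahn–Banach theorem, $cA^k$ lies in the closure of the subspace. If $\mathcal F$ is finite, the subspace is closed.

A finite product of basic operations is carried out on consecutive subintervals of $[0,T]$. It remains to write every $E_{\alpha\beta}(f)$ as such a product. Since $E_{\alpha\beta}(f)E_{\alpha\beta}(g)=E_{\alpha\beta}(f+g)$, it suffices to treat multiples of paths. For pairwise distinct registers, we have the commutator identity

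$$
E_{\alpha\beta}(f)E_{\beta\gamma}(g)E_{\alpha\beta}(-f)E_{\beta\gamma}(-g)=E_{\alpha\gamma}(fg). \tag{8}
$$

Call $w=C_{ib}A^kB_{ja}$ a *hop*. For distinct controller registers, $E_{\alpha\beta}(w)$ is the commutator of $E_{\alpha0}(C_{ib}A^k)$ and $E_{0\beta}(B_{ja})$.

Let $\beta$ be a register at $j\ge1$, and let $p$ be a path from $j$ to $0$. Either $p=A^kB_{ja}$, or $p=p'w$ with a hop $w$ from $j$ to some $i$ and a shorter path $p'$. In the second case, there is a register $\alpha\neq\beta$ at $i$ because $k_i\ge2$. Then $E_{0\beta}(cp)$ is the commutator of $E_{0\alpha}(cp')$ and $E_{\alpha\beta}(w)$. Induction gives all $E_{0\beta}(cp)$, and the symmetric argument gives all $E_{\alpha0}(cp)$.

Finally, a nonempty path from $j\ge1$ to $i\ge1$ has the form $C_{ib}p$. The operation $E_{\alpha\beta}(cC_{ib}p)$ is the commutator of $E_{\alpha0}(C_{ib})$ and $E_{0\beta}(cp)$. ∎

The next result shows that (3) and the rates of the fixed atoms are the only constraints on the growth rates of finitely many networks.

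**Proposition 1.** Let $S_1,\dots,S_L$ be pairwise nonisomorphic active atoms, let $\lambda_1,\dots,\lambda_L\in\mathbb R$, and let $T>0$. There is a tuple $\kappa$ of second-order $T$-periodic controllers such that $\lambda(S_l,\kappa)=\lambda_l$ for every $l$.

*Proof.* Take all $k_i=2$. Each space $V_i$ of $S_l$ is a $D_l$-subspace. Choose a $D_l$-basis of it, which gives a basis for every register of $S_l$.

Let $v$ and $w$ be basis vectors in different registers $\alpha$ and $\beta$ of $S_l$, located at $i$ and $j$, and let $c\in\mathbb R$. By Lemma 1, some $f\in\mathcal A_{ij}$ maps $w$ to $cv$, annihilates the other basis vectors of $V_j$, and vanishes on all $S_{l'}$ with $l'\ne l$. Thus $E_{\alpha\beta}(f)$ is a real elementary matrix on the pair $(v,w)$ and the identity elsewhere. These matrices and their transposes generate ${\rm SL}_2(\mathbb R)$, which contains ${\rm dg}(c,1/c)$ for all $c>0$.

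Since $S_l$ is active, at least two of its registers are nonzero. Two basis vectors in the same register can therefore both be paired with a third vector. Consequently, every positive diagonal matrix whose entries have product one is realized on $S_l$ by a program that is the identity on the other atoms. We choose one such matrix for each $l$, and then scale all controller registers by $\theta>0$. Lemma 2 implements the resulting program exactly.

If $V_0\ne0$ in $S_l$, put $\delta_l=e^{\lambda_lT}/\rho(e^{AT})$ on the plant register. On the controller registers, put the constant $\gamma_l>0$ that makes the product one. Then

$$\Phi_{S_l}(T,0)={\rm dg}(\delta_le^{AT},\ \theta\gamma_lI).$$

If $V_0=0$, the atom is a single unconnected controller. We take ${\rm dg}(c,1/c)$ with $c=e^{\lambda_lT}/\theta$, so that

$$\Phi_{S_l}(T,0)={\rm dg}(e^{\lambda_lT},\ \theta^2e^{-\lambda_lT}).$$

For small $\theta$, the spectral radius equals $e^{\lambda_lT}$ for every $l$. The growth rate of a $T$-periodic system is $T^{-1}\log\rho(\Phi(T,0))$, which proves the claim. ∎

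### B. Time-Invariant Controllers

The proof in [1] produces an instability by prescribing the value of a stable transfer function at one frequency. Here this value must be reached without disturbing any test. We do so in a narrow frequency band, along a route that avoids the zeros of $h$.

**Proposition 2.** Let $\mathcal T$, $\kappa^\circ$ and $h$ be as in Theorem 3. For $l=1,\dots,L$, suppose that $\chi_{\Sigma_l}$ has an irreducible factor $p_l$ that involves $Z$ and does not divide $h$. For every $\varepsilon>0$, there is an LTI tuple $\kappa$ with the following properties.

1. It passes $\mathcal T$.
2. Every $(\Sigma_l,\kappa)$ has an eigenvalue with positive real part.
3. In every test, with the controllers initially at rest, the plant states $x$ under $\kappa$ and $x^\circ$ under $\kappa^\circ$ from the same initial state satisfy $\|x-x^\circ\|_{\mathcal L_2}\le\varepsilon\|x(0)\|$.

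*Proof.* Consider a stabilizable and detectable controller with a right coprime factorization over $\mathcal{RH}_\infty$. For it, the quotient in (6) has no zeros or poles with ${\rm Re}\,s\ge0$ [13]. For such controllers, the closed-loop eigenvalues in that half-plane are therefore the zeros of $\chi_\Sigma(s,Z(s))$.

Each $\kappa_i^\circ$ is stabilizable and detectable, since it occurs in a stable test. Let $Z^\circ(s)$ collect coprime factorizations of these controllers. Put $\tilde h=h/(s+1)^n$, where $n$ is the total plant order of the tests. This is a polynomial in $Z$ with coefficients in $\mathcal{RH}_\infty$. The function $\tilde h(s,Z^\circ(s))$ has no zero on $\overline{\mathbb C}_+$, because the tests are stable and each $Q_i^\circ(\infty)$ is invertible.

*Step 1: a zero of $p_l$ that is not a zero of $h$.* Let $z$ be an entry of $Z$ on which $p_l$ depends. By Gauss's lemma, $p_l$ and $h$ are coprime as polynomials in $z$ over the field of rational functions in the other variables. Hence $ap_l+bh=r$ for polynomials $a,b$ and a nonzero polynomial $r$ free of $z$.

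For all but finitely many $\omega$, we can set $s=\jmath\omega$ and give the other entries of $Z$ complex values at which both $r$ and the leading coefficient of $p_l$ in $z$ are nonzero. Taking for $z$ a root of $p_l$ then gives a point where $p_l=0$ and $h\ne0$. Also, $p_l(s,Z^\circ(s))$ is not identically zero, by (6). We thus obtain distinct frequencies $\omega_l>0$ and complex vectors $X_l$ such that the polynomials

$$\hat p_l(\zeta)=p_l(\jmath\omega_l,Z^\circ(\jmath\omega_l)+\zeta X_l),\qquad \hat h_l(\zeta)=h(\jmath\omega_l,Z^\circ(\jmath\omega_l)+\zeta X_l)$$

satisfy $\hat p_l(1)=0$ and $\hat p_l(0)\hat h_l(0)\hat h_l(1)\ne0$.

*Step 2: a route from $0$ to $1$.* Remove from $\mathbb C$ finitely many closed rays of a common direction, at least one, that cover the roots of $\hat h_l$ and miss $0$ and $1$. The remaining domain $\Omega_l$ is simply connected. Let $g$ be a Riemann map from the unit disc onto $\Omega_l$ with $g(0)=0$ and $g(r_0)=1$, where $0<r_0<1$. Fix $r_1\in(r_0,1)$, let $g_k$ be the $k$-th Taylor polynomial of $g$, and put

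$$\varphi_l(\sigma)=g_k\Big(\frac{r_1}{\sigma+1}\Big)\Big/g_k(r_0).$$

For large $k$, this strictly proper stable function maps $\overline{\mathbb C}_+$ into $\Omega_l$. It takes the value $1$ at $\sigma_l=r_1/r_0-1>0$.

*Step 3: the tests are passed.* Let $\bar\varphi_l$ be $\varphi_l$ with conjugated coefficients. For $\theta>0$, define

$$Z_\theta(s)=Z^\circ(s)+\sum_{l=1}^L\left[\varphi_l\Big(\frac{s-\jmath\omega_l}{\theta}\Big)X_l+\bar\varphi_l\Big(\frac{s+\jmath\omega_l}{\theta}\Big)\bar X_l\right].$$

It lies in $\mathcal{RH}_\infty$ and is bounded on $\overline{\mathbb C}_+$ uniformly in $\theta$. We claim that there is $c>0$ such that, for all small $\theta$,

$$
|\tilde h(s,Z_\theta(s))|\ge c\qquad\text{on }\overline{\mathbb C}_+. \tag{9}
$$

Otherwise, the left side tends to zero along sequences $\theta_k\to0$ and $s_k\to s_*\in\overline{\mathbb C}_+$. If $s_*$ is none of the points $\pm\jmath\omega_l$, then $Z_{\theta_k}(s_k)\to Z^\circ(s_*)$, a contradiction. If $s_*=\jmath\omega_l$, pass to a subsequence along which $(s_k-\jmath\omega_l)/\theta_k\to\sigma\in\overline{\mathbb C}_+$. Then $\hat h_l(\varphi_l(\sigma))=0$, contrary to Step 2. The case $s_*=-\jmath\omega_l$ follows by conjugation.

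Every type occurs in a test. Hence (5) and (9) force each stacked pair $(P_i,Q_i)$ in $Z_\theta$ to have full column rank on $\overline{\mathbb C}_+$, so the pair is right coprime. Its value at $\infty$ is unchanged, so $P_iQ_i^{-1}$ is proper. Let $\kappa$ consist of minimal realizations of these fractions. By (9), it passes $\mathcal T$.

*Step 4: the targets are unstable.* As $\theta\to0$,

$$p_l\big(\jmath\omega_l+\theta\sigma,\,Z_\theta(\jmath\omega_l+\theta\sigma)\big)\to\hat p_l(\varphi_l(\sigma))$$

locally uniformly on ${\rm Re}\,\sigma>0$. The limit vanishes at $\sigma_l$, and it tends to $\hat p_l(0)\ne0$ at infinity. By Hurwitz's theorem, $p_l(s,Z_\theta(s))$ has a zero with positive real part for all small $\theta$.

*Step 5: the test responses are close.* In a test, the Laplace transform of $x$ is $R_\theta(s)x(0)$, where $R_\theta$ is the upper left block of the inverse of the matrix in (5) at $Z=Z_\theta(s)$. Divide the first block row of that matrix by $s+1$. For every test, the result is uniformly bounded on $\overline{\mathbb C}_+$. The product of the determinants over all tests is $\tilde h$, so (9) bounds each determinant away from zero.

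It follows that $\|R_\theta(\jmath\omega)\|\le c'/|\jmath\omega+1|$ with $c'$ independent of small $\theta$. For $\omega\neq\pm\omega_l$, the matrix $R_\theta(\jmath\omega)$ tends to its value under $\kappa^\circ$. Dominated convergence and Parseval's identity give property 3. ∎

**Remark 1.** Taking all rates negative in Proposition 1 shows that a finite family is feasible exactly when its fixed atoms are stable. Discrete-time counterparts of this consequence, for unrepeated networks, are found in [4], [6]. In Proposition 1, the order does not depend on the number or the size of the plants. Some memory is needed: a gain $u=J(t)y$ cannot stabilize $\ddot y=u$, because the closed-loop matrix has trace zero.

**Remark 2.** We give no bound on the gains in Proposition 1 or on the orders in Proposition 2. The closeness in Proposition 2 is in $\mathcal L_2$, not in $\mathcal H_\infty$. Tests that impose prescribed gain bounds, as in small-gain arguments, carry more information than those of Definition 1.

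## IV. Examples

### A. Power Network Model

We take the generator model of [1, Sec. IV], with one scalar controller for each generator and symmetric coupling. In polynomial form,

$$a_i(s)\delta_i=b_i(s)u_i+c_i(s)\tau_i,\qquad y_i=\delta_i,\qquad \tau=-Y\delta .$$

Here $\delta_i$ is the phase angle, $\tau_i$ is the electric torque, $a_i$ is the characteristic polynomial of the generator, and $b_i,c_i$ are nonzero polynomials. A *topology* is a real symmetric matrix $Y$ with nonpositive off-diagonal entries. It is *connected* if the graph of its nonzero off-diagonal entries is. Diagonal matrices describe isolated generators.

Over the field $\mathbb R(s)$, we can replace $(P_i,Q_i)$ by the variables $U_i=a_iQ_i-b_iP_i$ and $W_i=c_iQ_i$. Then (5) becomes

$$\chi_Y=\det\big({\rm dg}(U_i)+{\rm dg}(W_i)Y\big).$$

This polynomial is homogeneous of degree one in each pair $(U_i,W_i)$, so a nontrivial factorization would divide the generators into two groups. Setting all pairs except the $i$-th and the $j$-th equal to $(1,0)$ leaves

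$$
(U_i+Y_{ii}W_i)(U_j+Y_{jj}W_j)-Y_{ij}^2W_iW_j. \tag{10}
$$

This bilinear form has rank two when $Y_{ij}\ne0$. Hence adjacent generators lie in the same group, and $\chi_Y$ is irreducible over $\mathbb R(s)$ for connected $Y$. The forms (10) also determine $Y$, so different topologies have nonproportional polynomials of the same degree. By Gauss's lemma, $\chi_Y$ for connected $Y$ has an irreducible factor involving $Z$ that divides no $\chi_{Y'}$ with $Y'\neq Y$.

Suppose now that LTI controllers stabilize a finite list of topologies, such as the isolated generators, the intact grid and all single-line outages. Choose any finite set of connected topologies outside the list. By Proposition 2, other LTI controllers pass the same tests, reproduce the test responses to any $\mathcal L_2$ accuracy, and are unstable on all the chosen topologies.

### B. Rings of Identical Agents

Let $N=1$ and $m_1=q_1=1$. For a real square matrix $L$, consider

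$$\Sigma_L:\quad\dot x=-x+Lu,\qquad y=x,$$

with one copy of the controller for each coordinate. Let $\mathcal T$ consist of the directed rings of all sizes, for which $L$ is a cyclic shift. This family is bounded, and the zero gain passes it.

For each $f\in\mathcal A$, there is a $2\times2$ polynomial matrix $\hat f$ with $f(\Sigma_L)=\hat f(L)$. The shifts are orthogonal and their eigenvalues are dense in the unit circle. By the maximum principle,

$$\|f\|_{\mathcal T}=\max_{|z|=1}\|\hat f(z)\|=\max_{|z|\le1}\|\hat f(z)\|.$$

The real Jordan form writes $\Sigma_L$ as a cascade of networks $\Sigma_z$, one for each real eigenvalue or conjugate pair, with $\|f(\Sigma_z)\|=\|\hat f(z)\|$. For $|z|\le1$, the atoms of $\Sigma_z$ therefore lie in the hull. For $z\ne0$, the network $\Sigma_z$ is itself an active atom, and for $|z|>1$ the paths $(CB)^k$ violate (4). By Theorem 2, the rings certify $\Sigma_L$ exactly when $\rho(L)\le1$.

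In contrast, finitely many rings certify $\Sigma_L$ only if every eigenvalue of $L$ is a root of unity. This follows from Theorem 1, because $CB$ has the eigenvalue $z$ on $\Sigma_z$, and $z=0$ contributes the unconnected controller, which is not an atom of any ring.

## V. Conclusion

We have characterized when stability in feasible tests implies stability in another linear network. For finitely many tests and time-varying controllers, the target must be a cascade of tested atoms and stable modes. For bounded infinite families, the tested atoms are replaced by the hull. For finitely many tests and LTI controllers, they are replaced by irreducible factors of characteristic polynomials. The cascade found in [1] is thus forced for every finite feasible choice of tests, once time-varying controllers are admitted.

We do not know whether first-order controllers suffice in Proposition 1. LTI certification by infinite families, and tests with prescribed performance bounds, remain to be studied.

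## Appendix

### Proof of Theorem 1

By (3), condition (c) implies (a), and (a) clearly implies (b). Since $\mathcal T$ is feasible, the fixed atoms of the tests are stable. Apply Proposition 1 with rate $-1$ for the active atoms of the tests and rate $+1$ for all other active atoms of $\Sigma$. By (3), the resulting tuple passes $\mathcal T$, and it stabilizes $\Sigma$ only if (c) holds. Thus (b) implies (c).

For the decision procedure, let $\Omega$ be the direct sum of $\Sigma$ and the tests, and let $\nu$ be the total dimension of its spaces. We compute a basis of $\mathcal A(\Omega)$ by starting from the $e_i$, multiplying by edges, and keeping the linearly independent products. There are at most $\nu^2$ basis elements, each a path of length at most $\nu^2$. All linear algebra in $\mathcal A(\Omega)$ therefore takes polynomial time. Put $e=e_1+\dots+e_N$.

*Active atoms.* Every active atom of $\Sigma$ is an atom of a test if and only if

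$$
{\rm tr}\,f(\Sigma)=0\quad\text{for all }f\in e\mathcal Ae\text{ that vanish on every test}. \tag{11}
$$

Indeed, such an $f$ vanishes on all fixed atoms and on all atoms of tests, which gives one direction. Conversely, let $S$ be an active atom of $\Sigma$ that occurs in no test. By Lemma 1, some $g$ is $I$ on $S$ and $0$ on the other atoms of $\Omega$. Then $f=(ege)^\nu$ vanishes on the tests and has positive trace on $\Sigma$. Condition (11) is a linear condition in $\mathcal A(\Omega)$.

*Fixed atoms.* Let $\mathcal I$ be the ideal of $\mathcal A(\Omega)$ generated by $e$. Let $\pi$ be the monic polynomial of least degree with $\pi(A)\in\mathcal I$, so that $\mathcal A(\Omega)/\mathcal I\cong\mathbb R[s]/(\pi)$. By (7), the simple $\mathcal A(\Omega)$-modules are exactly the atoms of $\Omega$. Hence the simple modules of the quotient are the fixed atoms of $\Omega$. Those of the tests are stable, so those of $\Sigma$ are stable exactly when $\pi$ is Hurwitz. The Hurwitz determinants decide this in polynomial time. ∎

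### Proof of Theorem 2

Fix $\kappa$ and $t\ge\tau$. Each block of each partial sum of the Peano–Baker series for $\Phi(t,\tau)$ is given by an element of $\mathcal A$ that does not depend on the network. The series converges uniformly on every bounded family.

*Sufficiency.* Let $S$ lie in the hull. Applying (4) to these blocks and passing to the limit gives

$$\|\Phi_S(t,\tau)\|\le c'\sup_{\Theta\in\mathcal T}\|\Phi_\Theta(t,\tau)\|,$$

with $c'$ independent of $t$ and $\tau$. Thus every $\kappa$ that passes $\mathcal T$ stabilizes every atom in the hull. Now apply (3).

*Necessity.* Let $S$ be an atom of $\Sigma$ that is outside the hull and is not a stable fixed atom.

*Step 1.* Take a tuple that passes $\mathcal T$, and take $T$ with $\|\Phi_\Theta(T,0)\|\le1/8$ on $\mathcal T$. In the block of the series from $x$ to $x$, the paths that avoid the vertices $1,\dots,N$ add up to $e^{AT}$. Truncating the remaining terms gives a combination $g_0$ of paths through these vertices with $\sup_{\mathcal T}\|e^{AT}+g_0\|<1/4$. Multiply $g_0$ on the left by a Taylor polynomial of $e^{-AT}$ of high degree. This yields a finite sum

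$$g=\sum_\nu p_\nu p'_\nu,\qquad p_\nu\in\mathcal A_{0i_\nu},\quad p'_\nu\in\mathcal A_{i_\nu0},\quad i_\nu\ge1,$$

such that $\sup_{\mathcal T}\|e^{AT}(I+g)\|<1/4$.

*Step 2.* Suppose that $S$ is active, and choose $i\ge1$ with $V_i\ne0$ in $S$. Consider all limits of sequences $f_k(S)$ with $\|f_k\|_{\mathcal T}\to0$. They form a two-sided ideal of $\mathcal A(S)$. Since (4) fails, there is such a sequence with $\|f_k(S)\|=1$, and a convergent subsequence shows that the ideal is nonzero. The algebra is simple, so the ideal contains $I$.

Choose a sequence with $\|f_k\|_{\mathcal T}\to0$ and $f_k(S)\to I$. For large $k$, the element $f=2e_if_ke_i\in\mathcal A_{ii}$ satisfies

$$\|f\|_{\mathcal T}<1/4,\qquad\rho(f(S))>1 .$$

If $S$ is fixed, no tuple stabilizes it, and we put $i=1$ and $f=0$.

*Step 3.* Provide a register $\zeta_\nu$ at vertex $i_\nu$ for each $\nu$, two further registers $\eta,\eta'$ at vertex $i$, and spare registers so that all orders are at least two. Run the following program.

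1. Scale all controller registers except $\eta$ by $\theta$.
2. Add $p'_\nu\tilde x$ to each $\zeta_\nu$, and add $f\eta$ to $\eta'$.
3. Add each $p_\nu\zeta_\nu$ to $\tilde x$.
4. Scale $\eta$ by $\theta$, and then add $\eta'$ to $\eta$.
5. Scale all controller registers except $\eta$ by $\theta$.

Its matrix is a polynomial in $\theta$ with coefficients over $\mathcal A$. At $\theta=0$, it sends $\tilde x$ to $(I+g)\tilde x$, sends $\eta$ to $f\eta$, and clears all other registers. Apply Lemma 2 to $\mathcal T\cup\{S\}$ with $\theta$ and $\varepsilon$ small. We obtain a periodic $\kappa$ for which $\Phi(T,0)$ is, uniformly on this family, as close as we wish to

$${\rm dg}\big(e^{AT}(I+g),\,f,\,0\big).$$

We may thus assume that $\|\Phi_\Theta(T,0)\|\le1/2$ on $\mathcal T$, and that $\rho(\Phi_S(T,0))>1$ if $S$ is active. The closed-loop coefficients are uniformly bounded on $\mathcal T$, so $\kappa$ passes $\mathcal T$. By (3), it does not stabilize $\Sigma$. ∎

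### Proof of Corollary 1

Condition (c) is sufficient by (3). By feasibility and the sufficiency part above, the fixed atoms in the hull are stable. In view of Theorem 2, it remains to show that an active atom $S$ occurring in no test lies outside the hull.

Choose $i\ge1$ with $V_i\ne0$ in $S$, and let $\mathcal T_i$ be the compact set of tests with $d_i=1$. Each element of $\mathcal A_{ii}$ is a continuous real function on $\mathcal T_i$ and vanishes on the other tests.

For $\Theta\in\mathcal T_i$, take $g$ as in (7). The element $(e_i-e_ige_i)^2$ is nonnegative on $\mathcal T_i$, equals $1$ at $\Theta$, and vanishes on $S$. By compactness, a finite sum $v$ of such elements is positive on $\mathcal T_i$. For small $c>0$, the element $f=e_i-cv$ has $\|f\|_{\mathcal T}<1$, while $f(S)$ is a nonzero projection. The powers of $f$ violate (4). ∎

### Proof of Theorem 3

*Sufficiency.* Let an LTI tuple pass $\mathcal T$. For each $i$, take a right coprime polynomial fraction $P_iQ_i^{-1}$ of its transfer matrix. Then $\det Q_i$ divides $\det(sI-F_i)$. Multiplying the first columns of $P_i$ and $Q_i$ by the quotient, we may assume that $\det Q_i=\det(sI-F_i)$.

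By (6), the closed-loop characteristic polynomial of any network is now its polynomial (5) evaluated at $Z(s)$. In particular, $h(s,Z(s))$ is Hurwitz. If $p$ divides $h$, then $p(s,Z(s))$ divides $h(s,Z(s))$ and is also Hurwitz. Under the stated condition, $\chi_\Sigma(s,Z(s))$ is therefore a product of Hurwitz polynomials.

*Necessity.* Suppose that an irreducible factor of $\chi_\Sigma$ violates the condition. If it involves $Z$, Proposition 2 gives a counterexample. Otherwise, it is a non-Hurwitz polynomial in $s$. By the preceding argument, it divides the characteristic polynomial of $(\Sigma,\kappa^\circ)$, so $\kappa^\circ$ is a counterexample. ∎

### Proof of Corollary 2

The polynomial (5) of a network is the product of those of its atoms. We show that, for an unrepeated active atom $S$, exactly one irreducible factor of $\chi_S$ involves $Z$.

Replacing $(P_i,Q_i)$ by $(P_i\Gamma,Q_i\Gamma)$ multiplies $\chi_S$ by $(\det\Gamma)^{d_i}$. The real matrices $\Gamma$ with positive determinant form a connected group. They therefore multiply each irreducible factor by a scalar. This scalar is a multiplicative polynomial function of $\Gamma$, and hence a nonnegative integer power of $\det\Gamma$. The exponents add up to $d_i\le1$, and a factor with exponent zero is free of $(P_i,Q_i)$. Thus each type present in $S$ occurs in exactly one factor.

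Suppose that more than one factor involves $Z$. We have

$$
\chi_S=\det(sI-A)\,\Delta_S\prod_i(\det Q_i)^{d_i}\qquad\text{at }K_i=P_iQ_i^{-1}. \tag{12}
$$

Hence the types in $S$ split into two nonempty groups such that no monomial of the formal series

$$\log\Delta_S=-\sum_{k\ge1}\frac1k\,{\rm tr}\big(M_S\,{\rm dg}(K_i)\big)^k$$

involves both groups.

Draw an edge $j\to i$ when the block $M_{ij}$ of $M_S$ is nonzero. By Lemma 1, some path from any type in $S$ to any other acts nontrivially on $S$. Such a path is a product of hops, so this graph is strongly connected. Take an edge $i_r\to i_0$ between the two groups, and a shortest path $i_0\to i_1\to\dots\to i_r$. No edge skips forward along this path. It therefore closes up to the only cycle that visits each of these vertices exactly once.

Consequently, the part of $\log\Delta_S$ that is linear in each of $K_{i_0},\dots,K_{i_r}$ and free of the other $K_i$ is

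$$-{\rm tr}\big(M_{i_0i_r}K_{i_r}M_{i_ri_{r-1}}\cdots M_{i_1i_0}K_{i_0}\big).$$

It is nonzero for suitable rank-one matrices $K_i$ and involves both groups, a contradiction.

Thus $\chi_S$ is a polynomial in $s$ times one irreducible polynomial $p_S$. By (12), and because $\Delta_S=1$ when all $K_i=0$, the polynomials $p_S$ and $p_{S'}$ are proportional exactly when $S$ and $S'$ are twins. If $\kappa^\circ$ stabilizes $\Sigma$, which is necessary for LTI certification, then the factors of $\chi_\Sigma$ in $s$ alone are Hurwitz. The corollary now follows from Theorem 3. ∎
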